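# Best near-interpolation with derivative constraints: the loss of smoothness in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best near-interpolant $\eta$ minimizes $\|f^{(m)}\|_2$ among the functions whose derivatives of prescribed orders meet data at $n$ fixed, distinct sites within given tolerances. For scalar data and every $p\ne2$ in $[1\,..\,\infty]$, we determine the worst-case growth of the factor by which $\eta$ fails to minimize $\|f^{(m)}\|_p$. Depending on the constrained orders, this factor is bounded, of exact order $n^{|1-2/p|/3}$, exponential in $n$, or infinite for a fixed $n$. When all orders below $m$ are constrained at equally spaced sites, the factor in the uniform norm has order $n^{1/3}$ for $m=2$, and is $n^{1/2-o(1)}$ for $m\ge3$. The same results hold for curves when $\eta$ is compared with curves that match the data exactly. They show how far Shadrin's theorem on the orthogonal spline projector extends to Birkhoff splines.

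## 1. Introduction

Near-interpolation looks for the smoothest curve that stays within given tolerances of the data, with smoothness measured by a quadratic functional. One would like the resulting curve to be nearly smoothest in other norms too. For instance, if the tolerances admit a function with a small second derivative everywhere, then the cubic near-interpolant should not have a large one anywhere. We show that this fails once derivatives of two different orders are constrained, and we determine by how much.

Let $X:=L_2^{(m)}([0\,..1]\to\mathbb R^d)$, let $0=t_1<\dots<t_n=1$, and put $\lambda_{ij}f:=f^{(j-1)}(t_i)$. Given data $z_{ij}\in\mathbb R^d$ and tolerances $0<\varepsilon_{ij}\le\infty$, a curve $f\in X$ is a **near-interpolant** if $|\lambda_{ij}f-z_{ij}|\le\varepsilon_{ij}$ for $i=1{:}n$, $j=1{:}m$. Kersey [K99] characterized the solutions to the problem

$$\text{minimize}\ \Big\{\int_0^1|f^{(m)}|^2:\ f\text{ a near-interpolant}\Big\}.\tag{A}$$

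Fix a nonempty set $\Omega\subset\{0,\dots,m-1\}$ of **constrained orders**, meaning that $\varepsilon_{ij}=\infty$ unless $j-1\in\Omega$. For $d=1$ and $1\le p\le\infty$, let $K_p(\Omega,n)$ be the least $K\le\infty$ such that

$$\|\eta^{(m)}\|_p\le K\,\|f^{(m)}\|_p\tag{1.1}$$

for all such sites, data and tolerances, all solutions $\eta$ to (A), and all near-interpolants $f$. Let $U_p(\Omega,n)$ be the corresponding constant for equally spaced sites. Both are at most $1$ for $p=2$. For $p\neq2$, and with

$$\kappa:=|1/2-1/p|,$$

Theorem 6.1 gives the following complete list.

| constrained orders $\Omega$ | $K_p(\Omega,n)$ |
|---|---|
| a single order | $O(1)$ |
| $\{m-2,\,m-1\}$ | $\Theta(n^{2\kappa/3})$ |
| $\{a,\,m-1\}$ with $a\le m-3$ | $e^{\Theta(n)}$ |
| any other set | $\infty$ for all $n\ge m+1$ |

In the setting of [K99] all orders may be constrained. The loss in the uniform norm then has exact order $n^{1/3}$ for cubic splines, and for every $m\ge3$ it is unbounded with four sites. Equal spacing does not remove the effect: by Theorem 6.2, the cubic loss keeps its order, and for $m\ge3$ the exponent in the elementary bound $U_p=O(n^\kappa)$ cannot be lowered. For $d=1$, all lower bounds can be realized with one common tolerance for the constrained orders. Curves are treated in Corollary 3.3.

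For $m=d=1$ the solution to (A) is a taut string, which minimizes all the $L_p$ norms of the derivative at once; see [KS16]. For interpolation of function values, (1.1) amounts to de Boor's conjecture [dB73] that the orthogonal spline projector is bounded in $L_\infty$ independently of the knots. After partial results, such as a bound by the square root of the global mesh ratio [dB76], this was proved by Shadrin [S01]; a shorter proof is in [G14]. The theorem has since been extended to Chebyshev splines and to certain perturbations of spline spaces [KP18], [KP20], and it is known to fail on general triangulations [O08]. The first line of the table is a consequence of Shadrin's theorem. To our knowledge the other three are new.

These three lines come from a feature noted in [K99: Section 6] in connection with uniqueness. A constraint on a derivative can be active where the constraint on the function value is not, so that Hermite conditions turn into Birkhoff conditions. With all orders constrained and all tolerances zero, $\eta$ would be the piecewise Hermite interpolant, and (1.1) would hold with a constant depending only on $m$. With positive tolerances, $\eta$ can be any of the $g$-spline interpolants of [Sc68]. Our estimates are therefore estimates for the orthogonal projectors onto Birkhoff splines.

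Several of the tools have earlier sources. Bounding a constrained spline fit through its linear pieces and Shadrin's theorem is an idea used in [LS15]. Geometric meshes were analysed by a symbol in [H81], there in order to prove boundedness. Proposition 4.3 perturbs a classical singular Birkhoff problem (see [LJR83]). The first case in the proof of Proposition 5.2 is the familiar decay of cubic null splines [BdB64].

## 2. Additional notation

The letters $c$ and $C$ denote positive constants that depend only on $m$ and $p$, unless more is said. The exponent conjugate to $p$ is $p'$.

A **scheme** is a finite set $E$ of pairs $e=(\tau,r)$, each with a **site** $\tau\in\mathbb R$ and a **degree** $r\in\{0,\dots,m-1\}$. Its **cells** are the intervals between consecutive sites. Let $S_E$ be the space of compactly supported piecewise polynomials on $\mathbb R$ whose $r$th derivative, taken piecewise, jumps at $\tau$ only if $(\tau,r)\in E$. These are the functions

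$$h(t)=\sum_{e=(\tau,r)\in E}c_e\,(\tau-t)_+^r/r!\tag{2.1}$$

that vanish to the left of all the sites.

Let $P_E$ be the orthogonal projector onto $S_E$, and $\|P_E\|_p$ its norm on $L_p(\mathbb R)$. This norm is not affected by an affine change of variable, or by replacing $\mathbb R$ with an interval containing the sites. By self-adjointness and the Riesz–Thorin theorem,

$$\|P_E\|_p=\|P_E\|_{p'}\le\|P_E\|_\infty^{2\kappa}.\tag{2.2}$$

If $x$ is not a site, let $G_x\in S_E$ be defined by $\int G_xh=h(x)$ for all $h\in S_E$. Then

$$\|P_E\|_\infty=\sup_x\|G_x\|_1.\tag{2.3}$$

Given an integer $k$ larger than all degrees in $E$, associate with $e=(\tau,r)$ the functional $\lambda_eu:=u^{(k-1-r)}(\tau)$. To the left of the sites, (2.1) equals $\sum_e c_e\lambda_e(\cdot-t)^{k-1}/(k-1)!$. Hence $h\in S_E$ iff $\sum c_e\lambda_e$ annihilates the polynomials of degree $<k$. In that case Taylor's formula gives

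$$\int h\,u^{(k)}=\sum_{e\in E}c_e\,\lambda_eu.\tag{2.4}$$

Here $u^{(k)}$ may be a locally integrable function plus a point mass away from the sites.

**Lemma 2.5.** *(i) For $u^{(k)}\in L_2$, the spline $P_Eu^{(k)}$ is a linear function of $(\lambda_eu)_{e\in E}$.*

*(ii) If $\int hu^{(k)}=0$ for all $h\in S_E$, then there is a polynomial $q$ of degree $<k$ with $\lambda_e(u-q)=0$ for all $e\in E$.*

**Proof:** Part (i) is immediate from (2.4). For (ii), let $V\subset\mathbb R^E$ consist of the vectors $(\lambda_eq)$ with $\deg q<k$. The coefficient vectors of the elements of $S_E$ form $V^\perp$, so (2.4) shows that $(\lambda_eu)\in V^{\perp\perp}=V$. □

## 3. Reduction of problem (A) to orthogonal projectors

In this section $k=m$, so that $\lambda_{ij}=\lambda_e$ for $e=(t_i,m-j)$. We index data and tolerances accordingly. Call a scheme **admissible** if its degrees lie in $\{m-1-a:a\in\Omega\}$.

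We use the characterization in [K99: Theorem 4.2], in its weak form. A near-interpolant $\eta$ solves (A) iff there are weights $w_e\ge0$, zero unless $|\lambda_e\eta-z_e|=\varepsilon_e$, such that

$$\int_0^1\eta^{(m)}\cdot g^{(m)}=-\sum_ew_e(\lambda_e\eta-z_e)\cdot\lambda_eg\qquad\text{for all }g\in X.\tag{3.1}$$

Taking first polynomials for $g$ and then using (2.4), we see that the components of $\eta^{(m)}$ lie in $S_E$, where $E$ is the set of active constraints. For $d=1$, problem (A) is a convex quadratic program over a box in the variables $\lambda_ef$, bounded below, so solutions exist.

**Proposition 3.2.** *Let $d=1$ and fix $t_1,\dots,t_n$. The least constant in (1.1) for these sites is $\max_E\|P_E\|_p$, taken over the admissible schemes with sites among the $t_i$. It is unchanged if the tolerances for the orders in $\Omega$ are required to be finite and all equal.*

**Proof:** Let $f$ be a near-interpolant and $F:=f^{(m)}$. Write the set of near-interpolants as $f+\mathcal U$, so that $\mathcal U$ is convex and contains $0$. For $0\le\alpha\le1$, replace $z_e$ by $z_e-(1-\alpha)\lambda_ef$. The near-interpolants then form $\alpha f+\mathcal U$. Let $\alpha f+u_\alpha$ be a best one, and $h_\alpha$ its $m$th derivative.

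Since $u_\alpha^{(m)}$ is the point of $\{u^{(m)}:u\in\mathcal U\}$ nearest to $-\alpha F$ in $L_2$, the map $\alpha\mapsto h_\alpha$ is Lipschitz. Its values lie in a finite-dimensional space, and $h_0=0$, $h_1=\eta^{(m)}$.

If $E$ is the active set at $\alpha$, then $h_\alpha\in S_E$ and $\lambda_eu_\alpha=z_e-\lambda_ef\pm\varepsilon_e$ for $e\in E$. Therefore

$$h_\alpha=\alpha P_EF+P_Eu_\alpha^{(m)},$$

and by Lemma 2.5(i) the last term depends only on $E$ and the signs. So $[0\,..1]$ is covered by finitely many closed sets, on each of which $h_\alpha$ is affine with a slope of the form $P_EF$. It follows that $dh_\alpha/d\alpha$ has this form for almost all $\alpha$. Integration gives $\|\eta^{(m)}\|_p\le\max_E\|P_EF\|_p$.

Conversely, let $E$ be admissible, let $F$ be bounded, and take $f$ with $f^{(m)}=F$. By Lemma 2.5(ii) there is $\eta$ with $\eta^{(m)}=P_EF$ and $\lambda_e\eta=\lambda_ef$ for $e\in E$. Let $c_e$ be the coefficients of $P_EF$ in (2.1), with $c_e:=0$ for $e\notin E$. Choose $\varepsilon>\max_{ij}|\lambda_{ij}(\eta-f)|$, and for all constraints with order in $\Omega$ put

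$$\varepsilon_e:=\varepsilon,\qquad z_e:=\lambda_ef+\varepsilon\operatorname{sign}c_e,\qquad w_e:=|c_e|/\varepsilon .$$

Both $f$ and $\eta$ are near-interpolants, and (3.1) holds by (2.4). So $\eta$ solves (A). Bounded functions $F$ suffice to determine $\|P_E\|_p$. □

**Corollary 3.3.** *For any $d\ge1$, the same number $\max_E\|P_E\|_p$ is the least constant in (1.1) for curves $f$ that satisfy $\lambda_ef=z_e$ whenever $\varepsilon_e<\infty$.*

**Proof:** Let $\xi\in\mathbb R^d$ be a unit vector. Consider the scalar data $\xi\cdot z_e$, with tolerance $|\xi\cdot(\lambda_e\eta-z_e)|$ when $w_e\,\xi\cdot(\lambda_e\eta-z_e)\ne0$, and $\infty$ otherwise. By (3.1), $\xi\cdot\eta$ is a best near-interpolant to these data, while $\xi\cdot f$ is a near-interpolant. Apply Proposition 3.2 and integrate the $p$th powers over the unit sphere, or take the supremum over $\xi$ if $p=\infty$. This gives the upper bound.

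For the lower bound take $f$ with values in a line through the origin, $z_e=\lambda_ef$, and tolerances $\varepsilon$ on $E$ and $\infty$ off $E$. By Lemma 2.5(i), $\eta^{(m)}-P_Ef^{(m)}=P_E(\eta-f)^{(m)}$ tends to $0$ in $S_E$ as $\varepsilon\to0$. □

## 4. Lower bounds for the projectors

Throughout this section $p\ne2$. By (2.2) we may assume $p>2$ or $p<2$, as convenient.

In the first construction, one slope is shared by a long cell and many short ones.

**Proposition 4.1.** *Let $L\ge1$ be an integer, and let $E$ consist of $(-L,1)$, $(L^3,1)$ and the pairs $(\tau,0)$ for $\tau=-L,0,1,\dots,L^3$. Then $\|P_E\|_p\ge\frac38L^{2\kappa}-1$.*

**Proof:** Let $p>2$. On each cell let $\varphi(t)$ be $t$ minus the midpoint of the cell. Then $S_E$ is the orthogonal sum of the step functions on the cells and the span of $\varphi$. The projector onto the step functions has norm $1$. The projector onto the span of $\varphi$ has norm $\|\varphi\|_p\|\varphi\|_{p'}/\|\varphi\|_2^2$.

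Now $\|\varphi\|_2^2=L^3/6$. The mean of $|\varphi|$ over a cell is a quarter of its length. Hence the long cell gives $\|\varphi\|_p\ge L^{1+1/p}/4$, and the short cells give $\|\varphi\|_{p'}\ge L^{3/p'}/4$. The quotient is at least $\frac38L^{1-2/p}$. □

The second construction repeats one pattern on a geometric mesh. The pattern is chosen so that some spline orthogonal to $S_E$ decays in $L_2$, but too slowly to decay in $L_p$.

**Proposition 4.2.** *Let $r\ge2$ and $0<\gamma<\kappa$. There are an integer $N$ and $c>0$, depending on $r$, $p$ and $\gamma$, such that for all large $M$ there is a scheme $E_M$ with the following properties. Its degrees are $0$ and $r$. It has at most $MN^2+1$ sites, all in $N^{-2}\mathbb Z\cap[1\,..\,2^M]$. Finally,*

$$\|P_{E_M}\|_p\ge c\,2^{\gamma M}.$$

**Proof:** Let $p<2$. Let $B$ be the B-spline of degree $r-1$ with knots $1,2,4,\dots,2^r$. It is Lipschitz continuous because $r\ge2$. For $\zeta\in\mathbb C\setminus\{0\}$ and $t>0$ put

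$$v_\zeta(t):=\sum_{j\in\mathbb Z}\zeta^jB(2^{-j}t),\qquad\text{so that}\qquad v_\zeta(2t)=\zeta\,v_\zeta(t).$$

Fix a real $\zeta_0<0$ with $2^{\gamma-\kappa}<2^{3/2}|\zeta_0|<1$. Since $v_{\zeta_0}(2)=\zeta_0v_{\zeta_0}(1)$, there is $y\in[1\,..\,2]$ with $v_{\zeta_0}(y)=0$.

Divide $[1\,..\,2]$ into $N$ equal parts. Keep one part containing $y$ as a cell, and cut the others into cells of length $N^{-2}$. Dilation by the powers of $2$ extends this to a partition of $(0\,..\,\infty)$. For a function $v$, let $\Theta v$ be, on each cell, the primitive of $v$ with mean zero. Put

$$\varphi_j:=\Theta\big(B(2^{-j}\cdot)\big)=2^j\varphi_0(2^{-j}\cdot),\qquad\psi_\zeta:=\Theta v_\zeta=\sum_j\zeta^j\varphi_j .$$

Then $\varphi_j$ is supported in $[2^j\,..\,2^{j+r}]$, and $\psi_\zeta(2t)=2\zeta\psi_\zeta(t)$. Changes of variable give $\int\psi_\zeta\varphi_j=(8\zeta)^jg_N(\zeta)$, where

$$g_N(\zeta):=\int\psi_\zeta\varphi_0=\sum_j(8\zeta)^j\int_1^2\psi_\zeta\varphi_{-j}=\int_1^2\psi_\zeta\,\psi_{1/(8\zeta)} .$$

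For Lipschitz functions $v,\tilde v$ and a point $x$ of a cell $I\subset[1\,..\,2]$,

$$\int_I\Theta v\,\Theta\tilde v=v(x)\tilde v(x)\,|I|^3/12+O(|I|^4).$$

The short cells therefore contribute $O(N^{-4})$ to $g_N$, and

$$12N^3g_N(\zeta)\longrightarrow v_\zeta(y)\,v_{1/(8\zeta)}(y)\qquad(N\to\infty),$$

locally uniformly in $\zeta\neq0$. All these functions are Laurent polynomials. The limit is positive for $\zeta>0$ and vanishes at $\zeta_0$. By Hurwitz's theorem we can fix $N$ and $\zeta$ such that

$$g_N(\zeta)=0,\qquad 2^{\gamma-\kappa}<\theta:=2^{3/2}|\zeta|<1 .$$

Then $\psi:=\psi_\zeta$ is orthogonal to every $\varphi_j$ and has mean zero on every cell. Its $L_2$ norm on $[2^j\,..\,2^{j+1}]$ is $b\,\theta^j$, where $b>0$ because the B-splines are linearly independent.

Let $E_M$ consist of $(2^j,r)$ for $j=0{:}M$, and of $(\tau,0)$ for the cell endpoints $\tau$ in $[1\,..\,2^M]$. The piecewise derivative of an element of $S_{E_M}$ is a compactly supported spline of degree $r-1$ with simple knots $1,2,\dots,2^M$. Hence $S_{E_M}$ is spanned by the step functions on the cells and $\varphi_0,\dots,\varphi_{M-r}$. Writing $P:=P_{E_M}$, and $\chi$ for the indicator function of $[1\,..\,2^M]$, we obtain $P(\chi\psi)=0$. Split

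$$\chi\psi=F_0+H+F_1,\qquad F_0:=\chi\sum_{j<0}\zeta^j\varphi_j,\quad H:=\sum_{j=0}^{M-r}\zeta^j\varphi_j,\quad F_1:=\chi\sum_{j>M-r}\zeta^j\varphi_j .$$

For large $M$, the function $F_0$ does not depend on $M$. Also $\|\zeta^j\varphi_j\|_2=\theta^j\|\varphi_0\|_2$, so $\|F_1\|_2\le C_1\theta^M$ with $C_1$ independent of $M$. Since $PH=H$,

$$PF_0=-H-PF_1 .$$

Fix $l\ge r$ with $b\,\theta^{-l}\ge C_1+1$, and let $I:=[2^{M-l}\,..\,2^{M-l+1}]$. For large $M$ we have $H=\psi$ on $I$, and so

$$\|PF_0\|_{L_2(I)}\ge b\,\theta^{M-l}-\|F_1\|_2\ge\theta^M .$$

The restriction of $PF_0$ to $I$ is a dilate of an element of a fixed finite-dimensional space on $[1\,..\,2]$. By equivalence of norms on that space,

$$\|PF_0\|_p\ge c\,|I|^{\kappa}\theta^M\ge c'\,2^{\gamma M},$$

with constants independent of $M$. One of the real and imaginary parts of $F_0$ now gives the assertion. □

The third construction needs only a fixed number of sites.

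**Proposition 4.3.** *If $1\le q<r$, then $\|P_E\|_p$ is unbounded over the schemes with degrees $q$ and $r$ and at most $r+2$ sites.*

**Proof:** Let $p>2$ and $\omega(x):=(x-1)\cdots(x-r)$. The polynomial $\omega^{(r-q)}$ has degree $q\ge1$, and by Rolle's theorem it has a zero $\xi\in(1\,..\,r)$. For $y\ne\xi$ close to $\xi$, put

$$\beta:=\omega^{(r-q)}(y)\neq0,\qquad L:=\beta^{-2},\qquad E:=\{(1,r),\dots,(r,r),(L,r),(y,q)\}.$$

With $k=r+1$, the functionals $\lambda_e$ are $r+1$ point evaluations and one derivative of order $r-q$. Up to a factor they satisfy exactly one relation on the polynomials of degree $\le r$, so $S_E$ is one-dimensional.

Let $Q$ denote polynomial interpolation at $1,\dots,r$, and let $g_t:=(\cdot-t)_+^r$. By Newton's formula, $S_E$ is spanned by

$$\varphi(t):=(g_t-Qg_t)^{(r-q)}(y)-\beta\,[1,\dots,r,L]\,g_t .$$

The divided difference lies between $0$ and $1$. Hence, as $y\to\xi$, the function $\varphi$ converges uniformly on $[1\,..\,r]$. The limit is not zero, because its $q$th derivative jumps at $\xi$. The rest of the support is $[r\,..\,L]$, where

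$$\varphi(t)=-\beta\,(L-t)^r/\omega(L).$$

Since $|\beta|=L^{-1/2}$ and $L\to\infty$, we get $\|\varphi\|_2\le C$, $\|\varphi\|_p\ge c$ and $\|\varphi\|_{p'}\ge cL^\kappa$. Thus

$$\|P_E\|_p=\|\varphi\|_p\|\varphi\|_{p'}/\|\varphi\|_2^2\ge cL^\kappa\to\infty.\qquad\square$$

## 5. Upper bounds for the projectors

Shadrin's theorem [S01] states that the orthogonal projector onto the splines of degree $r$ on an interval, with any finite set of simple interior knots, has $L_\infty$ norm bounded in terms of $r$ alone.

**Proposition 5.1.** *If $E$ has only one degree, then $\|P_E\|_\infty\le C$.*

**Proof:** Let $F$ be bounded and supported between the extreme sites. Let $h_T$ be its projection onto the splines of that degree on $[-T\,..\,T]$ with knots at the sites. Then $\|h_T\|_\infty\le C\|F\|_\infty$ and $\|h_T\|_2\le\|F\|_2$. The second bound forces the coefficients of the two outer polynomial pieces to tend to $0$ as $T\to\infty$. So a subsequence converges locally uniformly to some $h\in S_E$. Since $F-h\perp S_E$, we have $h=P_EF$. □

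For the degrees $0$ and $1$, the integrals of $|G_x|$ over the cells are not uniformly summable, by Proposition 4.1. Their $3/2$ powers are.

**Proposition 5.2.** *If the degrees of $E$ lie in $\{0,1\}$, then*

$$\sum_{I\ \mathrm{a\ cell}}\Big(\int_I|G_x|\Big)^{3/2}\le C\tag{5.3}$$

*with an absolute constant. Hence $\|P_E\|_\infty\le Cn^{1/3}$ if $E$ has at most $n$ sites.*

**Proof:** The second statement follows from (5.3), Hölder's inequality and (2.3). Put $h:=G_x$. We may assume that $x$ lies inside a cell, since otherwise $h=0$. By Lemma 2.5(ii) with $k=2$, there is $u$ such that

$$u''=h-\delta_x,\qquad u(\tau)=0\ \text{ if }(\tau,1)\in E,\qquad u'(\tau)=0\ \text{ if }(\tau,0)\in E .$$

The function $\Phi:=hu'-h'u$ is continuous at the sites, since $h$ jumps only where $u'=0$, and $h'$ only where $u=0$. It vanishes outside the extreme sites, and $\Phi'=h^2$ away from $x$ and the sites. Therefore

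$$\Phi\ge0\ \text{ to the left of }x,\qquad\Phi\le0\ \text{ to the right of }x.\tag{5.4}$$

Call a site $\tau$ a *kink* if $(\tau,1)\in E$, and a *step* otherwise. At a kink $u=0$. At a step $u'=0$ and $h'$ is continuous. Define

$$\mu(\tau):=\begin{cases}|u'(\tau)|,&\tau\text{ a kink},\\[2pt] \frac43\,|u(\tau)^2h'(\tau)|^{1/3},&\tau\text{ a step}.\end{cases}$$

Let $I$ be a cell to the right of $x$, and let $\mu_0$ and $\mu_1$ be the values of $\mu$ at its left and right ends. We claim that

$$\Big(\int_I|h|\Big)^{3/2}\le C\,\big(\mu_0^{3/2}-\mu_1^{3/2}\big).\tag{5.5}$$

Both sides are invariant under the substitution $u\mapsto u(\tau+\ell\,\cdot)/\ell$, so we take $I=[0\,..1]$. There $u$ is a cubic, with $u''=h$ and $u'''=:s$. We may also change the sign of $u$. There are four cases, according to the types of the left and right ends.

*Kink, kink.* With $a:=u'(0)$ and $b:=u'(1)$ we have $h(0)=-4a-2b$ and $h(1)=2a+4b$. By (5.4), $b(2a+4b)\le0$. So $\mu_0\ge2\mu_1$ and $|h|\le5\mu_0$.

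*Kink, step.* By (5.4) we may assume that $s\ge0$ and $v:=u(1)\ge0$. From $u(0)=u'(1)=0$ we get $h(1)=s/3-2v$ and $\mu_0=2v+s/6$. Hence $|h|\le4\mu_0$. By the inequality of arithmetic and geometric means,

$$\mu_0\ge3\,(v^2s/6)^{1/3}\ge\tfrac65\mu_1 .$$

*Step, kink.* By (5.4) we may assume that $b:=-u'(1)\ge0$ and $h(1)\ge0$. From $u'(0)=u(1)=0$ we get $s=2(b+h(1))\ge2b$ and $u(0)=b/2+s/12$. Hence

$$\mu_0\ge\tfrac43\,(8/9)^{1/3}\,b\ge\tfrac65\mu_1,\qquad\mu_0\ge\tfrac43\,144^{-1/3}s\ge s/4 ,$$

and $|h|\le s\le4\mu_0$.

In these three cases $|h|\le5\mu_0$ and $\mu_1\le\frac56\mu_0$, which implies (5.5).

*Step, step.* Again we may assume that $s\ge0$ and $u(1)\ge0$. Here $h(t)=s(t-\frac12)$ and $u(0)=u(1)+s/12$. So $\int_I|h|=s/4$, while $\mu_0^{3/2}-\mu_1^{3/2}=(4s/3)^{3/2}/12$. This completes the proof of (5.5).

The right sides of (5.5) telescope, and the cells to the left of $x$ are handled by reflection. It remains to bound $\int|h|$ over the cell containing $x$, and $\mu$ at its two ends. Scale this cell to $[0\,..1]$. Since $h$ is linear there,

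$$\|h\|_2^2=h(x)\le C\|h\|_{L_2[0..1]},$$

so $h$ and its slope $s$ are bounded by $C$ on the cell. Thus $u'$ has variation at most $C$ there. Either $u'$ vanishes at an end, or both ends are kinks and $u'$ has mean zero. In both cases $|u'|\le C$ on the cell.

If $u$ has a zero in the closed cell, then also $|u|\le C$, and $\mu\le C$ at both ends. Otherwise both ends are steps, and (5.4) gives $s\,u(0)\le0\le s\,u(1)$. This forces $s=0$, so $\mu=0$ at both ends. □

For the degrees $0$ and $r$, we first show that a spline can be refilled inside an isolated cluster of sites, with a bound that does not depend on the cluster.

**Lemma 5.6.** *Let the degrees of $E$ lie in $\{0,r\}$, $r\ge1$. Suppose that $R\ge2\rho>0$ and that no site satisfies $\rho<|\tau|<R$. For each $h\in S_E$ there is $\varphi\in S_E$ with $\varphi=h$ for $|t|>\rho$ and*

$$\sup_{|t|\le\rho}|\varphi(t)|\le C\Big(R^{-1}\int_{|t|>\rho}h^2\Big)^{1/2}.$$

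**Proof:** Scale so that $\rho=1$, and write the right side as $Ca$. Let $p_+$ and $p_-$ be the polynomials that agree with $h$ on $(1\,..\,R)$ and $(-R\,..\,{-1})$. They have degree at most $r$. Since $R\ge2$, equivalence of norms for polynomials bounds their coefficients by $Ca$.

Let $x_1,\dots,x_\nu$ be the sites of degree $r$ in $[-1\,..\,1]$, keeping only $r+1$ of them if there are more. Put

$$g_j(t):=[x_1,\dots,x_{j+1}]\,(\cdot-t)_+^r,\qquad j=0{:}\nu-1 .$$

Then $g_j=0$ for $t>1$, and $|g_j|\le C$ on $[-1\,..\,1]$. For $t<-1$, $g_j$ is a polynomial $q_j$ of exact degree $r-j$, with leading coefficient $\pm\binom rj$ and all coefficients bounded by $C$. If $\nu\le r$ and $E$ contains a pair $(\tau,0)$ with $|\tau|\le1$, adjoin one more function $g_\nu:=(\tau-\cdot)_+^0$, with $q_\nu:=1$.

By (2.1), $p_--p_+=\sum d_jq_j$ for some numbers $d_j$. The $q_j$ have distinct degrees, so comparing coefficients from the top down gives $|d_j|\le Ca$. Let $\varphi:=p_++\sum d_jg_j$ on $(-R\,..\,R)$, and $\varphi:=h$ elsewhere. This function agrees with $h$ for $|t|>1$, has only the jumps that $E$ permits, and satisfies the bound. □

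**Proposition 5.7.** *If the degrees of $E$ lie in $\{0,r\}$, $r\geq1$, and $E$ has at most $n$ sites, then $\|P_E\|_\infty\le e^{Cn}$.*

**Proof:** We bound $\|G_x\|_1$. Translate so that $x=0$, and put $h:=G_0$. Let $0<\rho_1<\dots<\rho_l$ be the distances of the sites from $0$, so that $l\le n$, and let $\rho_0:=0$. Put

$$A_j:=1+\int_{|t|\le\rho_j}|h|\quad(j\le l),\qquad b_j:=\Big(\rho_{j+1}\int_{|t|>\rho_j}h^2\Big)^{1/2}\quad(j<l).$$

Then $A_0=1$, and $A_{j+1}\le A_j+\sqrt2\,b_j$ by the Cauchy–Schwarz inequality. Since $h$ is a polynomial for $|t|<\rho_1$, we have $\|h\|_2^2=h(0)\le C\rho_1^{-1/2}\|h\|_2$, that is, $b_0\le C$.

Let $1\le j<l$. If $\rho_{j+1}<2\rho_j$, then $b_j\le\sqrt2\,b_{j-1}$. Otherwise take $\varphi$ from Lemma 5.6, with $\rho=\rho_j$ and $R=\rho_{j+1}$. From $\int h\varphi=\varphi(0)$ we obtain

$$\frac{b_j^2}{\rho_{j+1}}=\int_{|t|>\rho_j}h\varphi=\varphi(0)-\int_{|t|\le\rho_j}h\varphi\le C\,\frac{b_j}{\rho_{j+1}}\,A_j ,$$

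so $b_j\le CA_j$. In either case $A_j+b_j\le C(A_{j-1}+b_{j-1})$. Hence $\|h\|_1\le A_l\le e^{Cn}$. □

## 6. The $L_p$ smoothness of the solutions to (A)

By Proposition 3.2 and affine invariance, $K_p(\Omega,n)$ is the supremum of $\|P_E\|_p$ over the admissible schemes with at most $n$ sites. Likewise $U_p(\Omega,n)$ is the maximum over those whose sites lie among $n$ consecutive integers. If $m-1\in\Omega$, both constants are at least $1$, since the projector for $\{(0,0),(1,0)\}$ is not zero. In that case it is enough to prove lower bounds for large $n$.

**Theorem 6.1.** *Let $1\le p\le\infty$, $p\ne2$, $\kappa=|1/2-1/p|$ and $n\ge2$.*

*(i) If $\Omega$ has one element, then $K_p(\Omega,n)\le C$.*

*(ii) If $\Omega=\{m-2,m-1\}$, then $c\,n^{2\kappa/3}\le K_p(\Omega,n)\le C\,n^{2\kappa/3}$.*

*(iii) If $\Omega=\{a,m-1\}$ with $a\le m-3$, then $c\,e^{cn}\le K_p(\Omega,n)\le e^{Cn}$.*

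*(iv) Otherwise $\Omega$ contains two orders $a<b\le m-2$, and $K_p(\Omega,n)=\infty$ for $n\ge m-a+1$.*

**Proof:** The order $a$ corresponds to the degree $m-1-a$. The upper bounds follow from (2.2) and Propositions 5.1, 5.2 and 5.7, respectively.

For the lower bound in (ii), apply Proposition 4.1 with the largest $L$ such that $L^3+L+1\le n$. For that in (iii), apply Proposition 4.2 with $r=m-1-a$, $\gamma=\kappa/2$ and $M=\lfloor(n-1)/N^2\rfloor$. Part (iv) is Proposition 4.3 with $r=m-1-a$ and $q=m-1-b$. □

**Theorem 6.2.** *With $p$, $\kappa$ and $n$ as above, $U_p(\Omega,n)\le Cn^\kappa$ for every $\Omega$. Moreover:*

*(i) If $\Omega=\{m-2,m-1\}$, then $c\,n^{2\kappa/3}\le U_p(\Omega,n)\le C\,n^{2\kappa/3}$.*

*(ii) If $\Omega$ contains $m-1$ and some $a\le m-3$, then for every $0<\gamma<\kappa$ there is $c_\gamma>0$, depending also on $m$ and $p$, with $U_p(\Omega,n)\ge c_\gamma n^\gamma$.*

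**Proof:** If the sites lie in $\{1,\dots,n\}$, then $P_EF$ is a polynomial of degree $<m$ between consecutive integers. For $F$ supported in $[1\,..\,n]$ this gives

$$\|P_EF\|_\infty\le C\|P_EF\|_2\le C\|F\|_2\le Cn^{1/2}\|F\|_\infty ,$$

and the general bound follows from (2.2).

The scheme used for Theorem 6.1(ii) lies among $n$ consecutive integers, and $U_p\le K_p$. This proves (i). For (ii), dilate the scheme of Proposition 4.2 by $N^2$. Its sites then lie in $\{1,\dots,N^22^M\}$, and we take the largest $M$ with $N^22^M\le n$. □

By Corollary 3.3, both theorems hold for curves in $\mathbb R^d$, with constants independent of $d$, when the comparison curve $f$ matches the data exactly. We have not determined the growth of $U_p$ when $\Omega$ has at least two elements and omits $m-1$, nor whether $\gamma=\kappa$ is possible in Theorem 6.2(ii).

## 7. Examples

The loss for cubic splines can be seen with one fixed function, equally spaced sites and vanishing noise.

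**Example 7.1.** *Let $m=2$ and $d=1$. There are $f\in C^2[0\,..1]$ and a sequence of problems (A) on equally spaced sites, each with one common tolerance $\varepsilon$ for all values and slopes, such that $\varepsilon\to0$ and $f$ is always a near-interpolant, but $\|\eta''\|_\infty$ is unbounded.*

**Proof:** Rescale the schemes of Proposition 4.1 to $[0\,..1]$, where they lie on $n=L^3+L+1$ equally spaced sites. By the uniform boundedness principle there is a continuous $F$ for which $\|P_EF\|_\infty$ is unbounded as $L\to\infty$. Take $f''=F$, and construct $\eta$ and the data as in the proof of Proposition 3.2.

The function $u:=\eta-f$ satisfies $u(0)=0$ and $\|u''\|_2\le\|F\|_2$. Its derivative vanishes at the ends of all cells, and these have length at most $L^{-2}$. Hence $|u|$ and $|u'|$ are at most $\|F\|_2/L$, and $\varepsilon:=2\|F\|_2/L$ will do. □

For quintic splines ($m=3$), Proposition 4.3 takes a simple form. Before rescaling to $[0\,..1]$, constrain the values at $1$, $2$ and $L$, and the slope at $\frac32+\frac1{2\sqrt L}$. For large $L$ and suitable data, these four constraints admit a function with $|f'''|\le1$, while every best near-interpolant has $\|\eta'''\|_\infty\ge c\sqrt L$.
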